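# Sparse Edge Embedding from a Cold Start: Heteroskedastic Noise Costs $s^4$ Subjects at Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse edge embedding describes the $d$ edges of a population of networks by a factor model in which only $s$ edges carry signal. Dong et al. (2025) propose a contrastive method for this model. Their guarantee requires about $s\log d$ subjects, even when the noise variances are unknown and unequal. The iterations use memory linear in $d$ and few passes over the data, but they begin from an accurate initial estimator. We determine the cost of dropping that estimator. When $d$ is a sufficiently large power of $s$, every algorithm with these resources needs nearly $s^4$ subjects to locate even one signal edge, whereas about $s^2$ suffice under equal variances. More generally, with $B$ bits of memory, for $B$ ranging from polynomially below $d$ to slightly above it, the sample complexity is $s^4(d/B)^2$ up to an arbitrarily small power of $s$. The lower bound is unconditional and holds for one Gaussian factor of constant strength. A one-pass algorithm attains it.

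## 1 Introduction

In brain connectivity studies, each subject contributes a network with a very large number of edges. Edge embedding assigns a short vector to every edge, and explains the variation across subjects by a few latent factors. Two features make this difficult. Only a small number $s$ of the $d$ edges load on the factors, and the noise level varies from edge to edge in an unknown way.

Our motivation is the method ACERL of Dong, Zhou, Nakada, Li and Zhang (2025). It combines thresholded gradient steps on a contrastive loss with adaptive masking, which plays the role of the diagonal imputation of Zhang et al. (2022). Their Theorem 3.2 gives the minimax rate of homoskedastic sparse PCA once $n\gg s\log d$. The iterations keep only $O(d)$ numbers at fixed rank, and read the data $O(\log^2 n)$ times. However, the theorem assumes a warm start, which they compute by semidefinite programming on a $d\times d$ matrix. The natural improvement is to replace this step by one as light as the iterations, or to train from a random start. We show how far this can go.

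Several lines of work bear on the question. Under equal noise variances, thresholding the sample variances gives a warm start from about $s^2\log d$ subjects in linear memory (Johnstone and Lu, 2009). The planted clique conjecture suggests that the exponent two cannot be lowered in polynomial time (Berthet and Rigollet, 2013). For general covariances, Kumar and Sarkar (2024) attain the minimax rate in one pass and linear space, under an effective rank condition that forces $n\gtrsim d$ in our setting.

Unconditional lower bounds are known for algorithms with $B$ bits and $P$ passes. Garg et al. (2026) prove $nPB\gtrsim d^{0.99}/s$ for homoskedastic sparse PCA, which imposes no restriction when $B\ge d$. The preprint arXiv:2612.42591 gives memory bounds for sparse non-Gaussian component analysis that strengthen with the number of matched Gaussian moments, whereas our signal lies in the second moment. Closest to our construction are Shamir (2014) and Dagan and Shamir (2018), who hide a single correlated pair among coordinates of unit variance. Their bounds require the total signal to be polynomially small in $d$. To our knowledge, no previous lower bound exceeds $s^2$ samples at linear memory for Gaussian sparse PCA with a constant eigengap.

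In this article, we make three contributions. First, we prove that $n(PB)^2\ge s^{4-\epsilon}d^2$ is necessary for finding any signal edge, even with unlimited computation. Second, we give a one-pass algorithm that computes a warm start from $s^4(d/B)^2$ subjects, up to logarithms, at any fixed rank. Both exponents are therefore sharp. Third, we show that the loss is caused by the unknown variances, since knowing them reduces $s^4(d/B)^2$ to $s^2d/B$ for $B\le d$.

The proof borrows several ideas. We truncate a likelihood ratio in the Hermite basis, as in the low-degree method (Hopkins, 2018). We charge the truncation error at the time it arises, as do Forbes and Kelley (2018). We use a variant of the dense partitions of Göös et al. (2016), and a decomposition into nearly product measures in the spirit of Eldan (2018) and Austin (2019). As in corruption arguments (Chakrabarti and Regev, 2012), we bound from below the alternative probability of null behavior. The additional difficulty here is that a constant signal leaves non-negligible information in memory. We handle it by keeping all first-order terms of the likelihood ratio and conditioning on a few directions of the latent factor.

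We use the following notation. We write $[n]=\{1,\dots,n\}$, $\operatorname{avg}_e=d^{-1}\sum_{e=1}^d$, and $a^\pm=\max(\pm a,0)$. We write $a\lesssim b$ if $a\le Cb$, where the constants $c,C$ may change between lines. Vectors and tensors carry the Euclidean norm $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The standard Gaussian measure in any dimension is $\gamma$.

Section 2 gives the model and the algorithm, and Section 3 the main results. Section 4 treats downstream tasks, and Section 5 compares with homoskedastic sparse PCA. All proofs are in the Supplementary Appendix.

## 2 Model and Estimation

### 2.1 Model set-up

For subjects $t\in[n]$, we observe independent edge vectors
$$x_t=Q^*z_t+\xi_t\in\mathbb R^d,\qquad z_t\sim N(0,I_r),\qquad \xi_t\sim N\big(0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)\big),$$
with $z_t$ and $\xi_t$ independent. The row $q_e$ of $Q^*$ is the embedding of edge $e$, and $\mathcal C=\{e:q_e\ne0\}$ is the set of signal edges.

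Fix $r$ and a constant $c_1\ge10$. The class $\mathcal M$ consists of the models satisfying the following conditions:

- $|\mathcal C|\le s$, and $0<\sigma_e^2\le c_1$ for every $e$;
- the eigenvalues of $Q^{*\top}Q^*$ lie in $[1/c_1,c_1]$;
- the projection onto the column space of $Q^*$ has diagonal entries at most $1/16$.

These correspond to Assumptions 3.1–3.3 of Dong et al. (2025).

### 2.2 Algorithms with bounded memory

A *$(P,B)$-algorithm* reads $x_1,\dots,x_n$ in order, $P$ times, and keeps $B$ bits between subjects. Its state in pass $p$ evolves as
$$v_{p,t}=F_{p,t}(v_{p,t-1},x_t)\in\{0,1\}^B,\qquad v_{p+1,0}=v_{p,n},$$
and its output is a function of $v_{P,n}$. All these maps are arbitrary measurable functions. They may depend on a random seed, which is not charged to the memory.

A gradient of the ACERL loss is computed by accumulating $O(dr)$ sums over the subjects. Suppose numbers are stored with $\operatorname{polylog}(d)$ bits. Then $\operatorname{polylog}(d)$ such steps from a data-independent start form an algorithm with $PB\le d\operatorname{polylog}(d)$. This includes the adaptive choice of masks and the thresholding.

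### 2.3 A least favorable family

Let $r=1$ and $\rho=1/(10s)$. Draw $\mathcal C$ uniformly among the subsets of $[d]$ of size $s$, and set
$$q_e=\sqrt\rho\,\mathbf 1\{e\in\mathcal C\},\qquad \sigma_e^2=1-q_e^2. \tag{2.1}$$
For $s\ge16$ this model lies in $\mathcal M$. It has $\|Q^*\|^2=1/10$ and incoherence $1/s$. Every edge has variance one, and any two signal edges have correlation $\rho$.

### 2.4 Estimation by random screening

A *test at level $\theta$* of a pair $(e,f)$ averages $\operatorname{sign}(x_{te}x_{tf})$ over $n_\theta=\lceil C\theta^{-2}\log d\rceil$ new subjects. It *fires* if the average exceeds $\theta/(2\pi c_1)$ in absolute value. Fix $\eta\in(0,1)$. The levels are the powers of two in $[\eta/(4s),c_1]$.

**Algorithm 1.**

1. *Seeding.* For each level $\theta$, spend $n_0=Cs^4(d/B)^2\log^6d$ subjects on independent rounds. In each round, choose $\min\{d,\lfloor B/(2n_\theta)\rfloor\}$ edges at random, store their signs for $n_\theta$ subjects, and test all pairs. List both edges of every pair that fires.
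2. *Expansion.* Test each edge listed in step 1 against all other edges at the lowest level, using $cB/\log d$ counters at a time. List the edges that fire. Abort if the list ever exceeds $s$ edges.
3. *Fitting.* Estimate the covariances between distinct listed edges to accuracy $\sqrt\eta/s$. Output any $\hat Q$ allowed by $\mathcal M$ that matches these estimates to that accuracy, and whose unlisted rows have total squared norm at most $2\eta$.

## 3 Theoretical Guarantees

Fix $\epsilon\in(0,1)$ and $c_0\ge0$, and put $\delta=\epsilon/100$. Let $C_0$ be a sufficiently large constant depending on $\epsilon$ and $c_0$.

**Assumption 3.1.** Suppose $s\ge C_0$ and $s^{C_0}\le d\le\exp(s^\delta)$.

**Assumption 3.2.** Suppose $ds^{-c_0}\le PB\le ds^\delta$.

Assumption 3.1 holds for large $d$ when $s$ is a small fixed power of $d$. Assumption 3.2 then covers the resources of the ACERL iterations.

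**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 hold, and*
$$n\le s^{4-\epsilon}\Big(\frac d{PB}\Big)^2 .$$
*Under (2.1), every $(P,B)$-algorithm that outputs a set $\hat{\mathcal C}$ of at most $\ell$ edges satisfies*
$$\mathbb P(\hat{\mathcal C}\cap\mathcal C\ne\emptyset)\le C\Big(\frac{s\ell}d+s^{-\delta}\Big),$$
*where $C$ depends only on $\epsilon$ and $c_0$.*

The term $s\ell/d$ is the order of the success probability of a list chosen without looking at the data.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, every matrix $\hat Q$ output by a $(P,B)$-algorithm satisfies $\|\hat Q\hat Q^\top-Q^*Q^{*\top}\|_F\ge0.09$ with probability at least $1-Cs^{-\delta}$.*

The zero estimator has error $0.1$, and Assumption 3.4 of Dong et al. (2025) asks for error at most $0.005$. Thus no method with the resources of their iterations can supply their warm start from $s^{4-2\epsilon}$ subjects. The next result shows that the bound is attained.

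**Theorem 3.2.** *Fix $r$, $c_1$ and $\eta$. Suppose $s$ is large enough and $s^3\log d\le B\le d\sqrt s$. Algorithm 1 uses one pass, $B$ bits and*
$$n\lesssim s^4(d/B)^2\log^7d$$
*subjects. For every model in $\mathcal M$, with probability at least $1-1/d$, it satisfies $\|\hat Q\hat Q^\top-Q^*Q^{*\top}\|_F^2\le C_1\eta$, where $C_1$ depends only on $c_1$.*

The exponents have a simple interpretation. A correlation of order $1/s$ becomes visible after about $s^2$ subjects. A memory of $B$ bits can hold $B/s^2$ edges for that long. These include two signal edges with probability about $(B/ds)^2$. Hence about $(ds/B)^2$ rounds of length $s^2$ are needed. Theorem 3.1 says that sketching, gradient methods and a few extra passes cannot substantially improve on this.

We also note the limits of the result. The constant $C_0$ is large, and we have not optimized it. Some such condition is necessary, because streaming PCA solves (2.1) in near-linear memory from $d\operatorname{polylog}(d)$ subjects (Jain et al., 2016). The two bounds match when $P=s^{o(1)}$. We do not determine the sample complexity for polynomially many passes, or for memory above $ds^\delta$.

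## 4 Downstream Tasks

For edge selection, the signal condition in Theorem 4.2 of Dong et al. (2025) holds under (2.1) once $n\gtrsim s^2\log d$. At that sample size, thresholding all sample correlations recovers $\mathcal C$ in polynomial time. By Theorem 3.1, an algorithm with $PB\le ds^\delta$ typically misses every signal edge, even if it may report $d/s^{1+\delta}$ candidates.

For subject classification, let a new subject have label $y_0\mid z_0\sim\operatorname{Bernoulli}(F(z_0))$, where $F(-a)=1-F(a)$. The embedding is learned without labels.

**Corollary 4.1.** *Under the conditions of Theorem 3.1, let a $(P,B)$-algorithm output $\hat Q\in\mathbb R^{d}$. With probability at least $1-Cs^{-\delta}$, every classifier based on $\hat Q^\top x_0$ has error at least $1/2-C\sqrt{s^3/d}$.*

In contrast, $Q^{*\top}x_0$ has constant correlation with $z_0$. For the logistic or probit link, the excess risk is therefore bounded away from zero.

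## 5 Comparison with Sparse PCA

The following is the standard analysis of diagonal thresholding (Johnstone and Lu, 2009), run in batches. We record it for comparison.

**Proposition 5.1.** *Suppose the noise variances are known, or are all equal. Under the conditions of Theorem 3.2, the same accuracy is attained with one pass, $B$ bits and $n\lesssim s^2\log d\,\lceil d\log d/B\rceil$ subjects.*

For $ds^{-c_0}\le B\le d$, the sample sizes needed for a warm start compare as follows, up to logarithms and a factor $s^\epsilon$.

| Noise variances | $B=d$ | General $B$ |
|---|---|---|
| Equal or known | at most $s^2$ | at most $s^2\,d/B$ |
| Unknown and unequal | $s^4$ | $s^4(d/B)^2$ |

Theorem 5.1 of Dong et al. (2025) shows that variance differences of constant order mislead sparse PCA, by changing the leading eigenvectors. The obstruction here is different. In (2.1) the variances differ by only $1/(10s)$, the leading eigenvector is exactly proportional to $Q^*$, and the eigengap is about $1/10$. Consequently, the effective rank condition of Kumar and Sarkar (2024) cannot simply be removed, even at a constant eigengap.

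## References

Austin, T. (2019). The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.* 47.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.* 41.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. arXiv:1803.01420.

Dong, Z., Zhou, X., Nakada, R., Li, L. and Zhang, L. (2025). Contrastive network representation learning. arXiv:2509.11316.

Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28.

Forbes, M. and Kelley, Z. (2018). Pseudorandom generators for read-once branching programs, in any order. *FOCS*.

Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

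Göös, M., Lovett, S., Meka, R., Watson, T. and Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM J. Comput.* 45.

Hopkins, S. (2018). *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University.

Jain, P., Jin, C., Kakade, S., Netrapalli, P. and Sidford, A. (2016). Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Johnstone, I. and Lu, A. (2009). On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.* 104.

Kumar, S. and Sarkar, P. (2024). Oja's algorithm for streaming sparse PCA. arXiv:2402.07240.

*Memory-sample tradeoffs in high-dimensional statistics*. Preprint, arXiv:2612.42591.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. arXiv:1311.3494.

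Zhang, A., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.* 50.

---

# Supplementary Appendix

Appendix A contains auxiliary lemmas. Appendix B proves the results of Section 3, and Appendix C those of Sections 4 and 5.

## A Auxiliary Lemmas

### A.1 Lemmas related to Gaussian polynomials

The Hermite tensor of order $k$ is $H_k(x)=\mathbb E_g(x+\mathrm ig)^{\otimes k}$, where $g\sim\gamma$. For a symmetric tensor $a$, we write $a\cdot A$ for its contraction against all indices of $A$. We write $a\otimes_ja'$ for the contraction of $j$ pairs of indices. The first lemma collects standard facts; see Janson (1997).

**Lemma A.1.**

(i) *We have $\mathbb E_\gamma H_l=0$ for $l\ge1$. For symmetric tensors $a,a'$ of orders $l,l'$,*
$$\langle a,H_l\rangle\langle a',H_{l'}\rangle=\sum_jj!\binom lj\binom{l'}j\langle a\otimes_ja',H_{l+l'-2j}\rangle .$$

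(ii) *If $y_1,y_2\sim\gamma$ are jointly Gaussian with cross-covariance $\tilde\rho I$, then $\mathbb Ef(y_1)f'(y_2)=\sum_l\tilde\rho^{\,l}\,\mathbb E_\gamma f_lf'_l$. Here $f_l$ is the Hermite component of degree $l$.*

(iii) *A polynomial $f$ of degree $k$ in a Gaussian vector satisfies $\|f\|_p\le C_kp^{k/2}\|f\|_1$ for $p\ge1$. In particular, $\mathbb Ee^{|f|}\le2$ if $k\le2$ and $\|f\|_2$ is below an absolute constant.*

(iv) *Let $\kappa(z,\cdot)$ be the density of $N(\sqrt\rho z,1-\rho)$ relative to $N(0,1)$. For $J\subset[n]$,*
$$\prod_{t\in J}\kappa(z_t,x_t)=\sum_{k\ge0}K_k^J(z,x),\qquad K_k^J(z,x)=\frac{\rho^{k/2}}{k!}\langle H_k(z_J),H_k(x_J)\rangle .$$

For a tensor $A$ of order $l$, define the nonnegative polynomial $\mathcal N_A(x)=\mathbb E_g|\langle A,(x+\mathrm ig)^{\otimes l}\rangle|^2$.

**Lemma A.2.** *If the orders of $A$ and $A'$ sum to $k$, then $\langle H_k,A\otimes A'\rangle^2\le\mathcal N_A\mathcal N_{A'}$. If $\|A\|\le1$ and $A$ has order $l\ge1$, then $\mathbb E_\gamma\mathcal N_A\le2^ll!$. Moreover, for fixed $x''\in\mathbb R^h$, $x'\sim\gamma$ and $\lambda\ge1$,*
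$$\mathbb P\big\{\mathcal N_A(x',x'')^{1/l}>C_l(\lambda+\|x''\|^2+h)\big\}\le e^{-\lambda}.$$

*Proof.* The first claim is Cauchy–Schwarz. The second holds because distinct monomials of the complex Gaussian vector $x+\mathrm ig$ are orthogonal.

For the third, expand the tensor power according to the number $j$ of indices in the first block. This gives $\mathcal N_A\le C_l\sum_{j\le l}N_j(x')$. Each $N_j\ge0$ has degree at most $2j$, and by the same orthogonality its mean is at most $C_l(\|x''\|^2+h)^{l-j}$. By Lemma A.1(iii), $N_j\le C_l\lambda^j\mathbb EN_j$ except with probability $e^{-\lambda}/(l+1)$. ∎

### A.2 A lemma on conditioning

**Lemma A.3.** *Let $\Psi$ be a random vector with $\|\Psi\|\le1$, and let $d$ be large. There is an event of probability at least $e^{-\sqrt d}$ whose conditional law $\nu$ satisfies, for every unit vector $w$,*
$$\nu\big\{|\langle w,\Psi-\mathbb E_\nu\Psi\rangle|>4d^{-1/10}\big\}\le2e^{-d^{1/5}}.$$

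*Proof.* Put $\alpha=d^{-1/10}$ and $\lambda=d^{1/5}$. Let $f(j)$ be the supremum of $\|\mathbb E[\Psi\mid E]\|^2$ over events with $\mathbb P(E)\ge e^{-2j\lambda}$. Since $f$ is nondecreasing with values in $[0,1]$, some $j\le\alpha^{-2}$ has $f(j+1)\le f(j)+\alpha^2$.

Choose $E_0$ with $\mathbb P(E_0)\ge e^{-2j\lambda}$ whose conditional mean $a_0$ has $\|a_0\|^2\ge f(j)-\alpha^2$. Let
$$E=E_0\cap\{\langle a_0,\Psi\rangle\ge\|a_0\|^2-\alpha^2\}.$$
As $\langle a_0,\Psi\rangle\le1$, we have $\mathbb P(E\mid E_0)\ge\alpha^2/2\ge e^{-\lambda}$. Hence $\mathbb P(E)\ge e^{-\sqrt d}$.

If $E'\subset E$ has $\mathbb P(E'\mid E)\ge e^{-\lambda}$, its conditional mean $a'$ satisfies
$$\|a'-a_0\|^2\le f(j+1)-2(\|a_0\|^2-\alpha^2)+\|a_0\|^2\le4\alpha^2 .$$
This also applies to $E'=E$. Thus, with $\nu=\mathbb P(\cdot\mid E)$, we have $\|a'-\mathbb E_\nu\Psi\|\le4\alpha$. Neither tail event in the statement can therefore have $\nu$-probability $e^{-\lambda}$ or more. ∎

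## B Proofs for Section 3

Two supporting lemmas are stated in Section B.1 and proved in Section B.4.

### B.1 Proof of Theorem 3.1

By averaging over the seed, we may assume that the algorithm is deterministic. Set
$$S=PB,\quad\Lambda=s^\delta,\quad b=s^2\Lambda^{-25},\quad W=\lfloor b/\Lambda\rfloor,\quad\beta=\frac{2S}{bd},\quad D=\Big\lceil\frac{8+2c_0}\delta\Big\rceil .$$
Then $n\le s^{4+2c_0}$, $\log d\le\Lambda\le s^{1/100}$, $d^{0.9}\le S\le d\Lambda$, and $s^{-2-c_0}\le\beta\le2\Lambda^{26}s^{-2}$.

A further integer $D_0$ appears in Section B.4. A quantity is *negligible* if it is below any prescribed negative power of $s$ once $D_0$, and then $C_0$, are large enough. Exponents in $s^{O(1)}$ and $s^{O(s)}$ depend only on $\epsilon$ and $c_0$. Thus a negligible quantity remains negligible after multiplication by $s^{O(1)}$.

Let $X$ be the $n\times d$ data matrix, with rows $x_t$ and columns $X_e$. Under $\mathbb P_0$, all entries of $X$ and of $z=(z_1,\dots,z_n)$ are independent standard normal. Let $u=(e_1,\dots,e_s)$ be uniform on $[d]^s$, and write $\mathbb E=\mathbb E_u\mathbb E_0$. We call the indices $i\in[s]$ *slots*. If the $e_i$ are distinct, model (2.1) with $\mathcal C=\{e_1,\dots,e_s\}$ has density $\prod_{t,i}\kappa(z_t,x_{te_i})$ relative to $\mathbb P_0$. Denote it by $\mathbb P_u$.

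**Cuts.** Let $\Pi_t=(v_{p,t},v_{p,n})_{p\le P}$, which takes at most $4^S$ values. Each event $\{\Pi_t=\pi\}$ is a product $E^-_{t,\pi}\times E^+_{t,\pi}$ of a condition on $x_{\le t}$ and a condition on $x_{>t}$. On this event, the earlier cuts are functions of $x_{\le t}$ and the later cuts are functions of $x_{>t}$.

Let $\mathcal F_t=\sigma(\Pi_{t-1},x_t,z_t)$, which determines $\Pi_t$. Under $\mathbb P_0$ we obtain the following *Markov property*. Given $\mathcal F_t$, the past $(x_{<t},z_{<t})$ and the future $(x_{>t},z_{>t})$ are independent. Together with $\mathcal F_t$, the past determines $\mathcal F_{t-1}$ and the future determines $\mathcal F_{t+1}$.

**Heavy columns.** The first lemma isolates the columns about which a cut holds more than about $b$ bits.

**Lemma B.1.** *Any measurable set of matrices with $d$ columns can be split into a remainder of $\gamma$-measure below $e^{-2S}$ and at most $e^{4S}$ cells. Each cell $\Omega$ has a set $\mathcal H\subset[d]$, with $|\mathcal H|\le\beta d$, such that*
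$$\gamma(X_e\in E_e\text{ for all }e\in I\mid\Omega)\le e^{-b|I|}$$
*whenever $I\cap\mathcal H=\emptyset$ and $\gamma(E_e)\le e^{-2b}$ for all $e\in I$.*

The *checkpoints* are $n$ and the multiples of $W$ in $[0,n]$. For each checkpoint $t_0$, apply the lemma to every $E^-_{t_0,\pi}$ and every $E^+_{t_0,\pi}$. This defines random sets $\mathcal H^-_{t_0}$ and $\mathcal H^+_{t_0}$. We take them to be empty on the remainders, and $\mathcal H_0^-=\mathcal H_n^+=\emptyset$. The indicator that at most one slot falls in a set $\mathcal H$ is
$$G(\mathcal H)=\prod_i\mathbf 1\{e_i\notin\mathcal H\}+\sum_{h=1}^s\mathbf 1\{e_h\in\mathcal H\}\prod_{i\ne h}\mathbf 1\{e_i\notin\mathcal H\}. \tag{B.1}$$

**Truncated likelihood ratios.** A *pattern* is a vector $\mathbf k$ of $s$ nonnegative integers. Its degree is $|\mathbf k|=\sum_ik_i$, and its *excess* is $\operatorname{ex}(\mathbf k)=\sum_i(k_i-1)^+$.

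Number the *positions* $(t,j)$, for $t\in[n]$ and $0\le j\le s$, lexicographically as $\iota=0,\dots,\iota^*$. At $\iota=(t,j)$, put $\mathcal F_\iota=\mathcal F_t$. Put $\kappa_\iota=\kappa(z_t,x_{te_j})$ if $j\ge1$, and $\kappa_\iota=1$ if $j=0$. Let $J_i=[t]$ for $i\le j$ and $J_i=[t-1]$ for $i>j$. With $t_0<t\le t_1$ consecutive checkpoints, define
$$L_\iota=G(\mathcal H^-_{t_0})\sum_{\operatorname{ex}(\mathbf k)\le D}\prod_iK^{J_i}_{k_i}(z,X_{e_i}),\qquad R_\iota=G(\mathcal H^+_{t_1})\sum_{\operatorname{ex}(\mathbf k)\le D}\prod_iK^{[n]\setminus J_i}_{k_i}(z,X_{e_i}).$$
Then $L_0=R_{\iota^*}=1$. Let $\bar L_\iota$ and $\bar R_\iota$ be the conditional expectations given $\mathcal F_\iota$.

All error terms will be sums of terms of one form. A *left expression at time $t$* is
$$Z=\sum_{\mathbf k\in\mathcal K}\prod_ig_{ie_i}K^{J_i}_{k_i}(z,X_{e_i}),$$
subject to the following conditions.

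1. Each $J_i$ is $\emptyset$, $[t-1]$ or $[t]$. All patterns in $\mathcal K$ have excess at most $D$, and $\mathcal K$ is closed under switching an entry between $0$ and $1$. The *order* of $Z$ is $\min_{\mathcal K}|\mathbf k|$.
2. The indicators $g_{ie}\in\{0,1\}$ are functions of $(\Pi_{t-1},x_{<t})$. At most three slots are *rare*, meaning $\operatorname{avg}_eg_{ie}\le\beta$. The others are *common*, meaning $\operatorname{avg}_eg_{ie}\ge1-2\beta$. The common slots use at most two different vectors $(g_{ie})_e$.
3. For some checkpoint $t_0\in[t-W-1,t-1]$, we have $g_{ie}=0$ on $\mathcal H^-_{t_0}$ in every slot, except possibly in one rare slot, called *heavy*.

A *right expression at time $t$* is the mirror image. Its index sets are $\emptyset$, $\{t+1,\dots,n\}$ or $\{t,\dots,n\}$. Its indicators are functions of $(\Pi_t,x_{>t})$, and it uses $\mathcal H^+_{t_1}$ for a checkpoint $t_1\in[t,t+W]$. By (B.1), each of $L_\iota$ and $R_\iota$ is a sum of $s+1$ expressions, which we call *basic*.

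Let $\chi$ indicate that $e_1,\dots,e_s$ are distinct and avoid $\hat{\mathcal C}$. Let $\tau_l=\sum_{k\ge l}K_k^{\{t\}}(z,X_{e_j})$, so that $\tau_0=\kappa(z_t,x_{te_j})$.

**Lemma B.2.** *Let $Z$ be a left expression at time $t$, and $Z'$ a right expression at time $t'\in\{t,t+1\}$, with disjoint index sets in each slot. Put $\bar Z=\mathbb E_0[Z\mid\mathcal F_t]$ and $\bar Z'=\mathbb E_0[Z'\mid\mathcal F_{t'}]$. Let $N$ be the sum of their orders, and $m$ the number of slots that are rare in at least one of them. Let $\tau=\tau_l$ with $l\le D+2$, or let $\tau=1$ and $l=0$. Then:*

(a) $\mathbb E|\bar Z\bar Z'\tau|\lesssim\beta^m\Lambda^{-N-l}$;

(b) *if $Z'$ is basic,* $\mathbb E\big[|\bar Z\tau|(\bar Z')^-\big]\lesssim\Lambda^{-D}$;

(c) $\mathbb E[\bar L_{\iota^*}\chi]\ge1-C(s\ell/d+\Lambda^{-1})$.

**A lower bound on the probability of missing.** Fix $u$ with distinct entries. Define, backwards in $\iota$,
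$$\psi_{\iota^*}=\chi,\qquad\hat\psi_{\iota-1}=\mathbb E_0[\kappa_\iota\psi_\iota\mid\mathcal F_{\iota-1}],\qquad\psi_{\iota-1}=\min\{\hat\psi_{\iota-1},\bar R_{\iota-1}^+\}.$$
Then $0\le\psi_\iota\le\bar R_\iota^+$. The Markov property and induction give $\psi_\iota\le\mathbb E_0[\chi\prod_{\iota'>\iota}\kappa_{\iota'}\mid\mathcal F_\iota]$. Hence $\mathbb E_0\psi_0\le\mathbb P_u(\chi=1)$.

Put
$$\Delta_\iota=\mathbb E_0[\kappa_\iota L_{\iota-1}-L_\iota\mid\mathcal F_\iota],\qquad\Delta'_\iota=\mathbb E_0[\kappa_\iota R_\iota-R_{\iota-1}\mid\mathcal F_{\iota-1}].$$
The Markov property gives
$$\mathbb E_0[\bar L_\iota\psi_\iota]-\mathbb E_0[\bar L_{\iota-1}\psi_{\iota-1}]=\mathbb E_0[\bar L_{\iota-1}(\hat\psi_{\iota-1}-\psi_{\iota-1})]-\mathbb E_0[\Delta_\iota\psi_\iota].$$
Since $\psi_\iota\le\bar R_\iota+\bar R_\iota^-$, it also gives
$$0\le\hat\psi_{\iota-1}-\psi_{\iota-1}\le|\Delta'_\iota|+\mathbb E_0[\kappa_\iota\bar R_\iota^-\mid\mathcal F_{\iota-1}].$$
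Sum over $\iota$ and average over $u$. The error terms are nonnegative, so we may include tuples with repeated entries in them. We obtain
$$\mathbb P(\hat{\mathcal C}\cap\mathcal C=\emptyset)\ge\mathbb E[\bar L_{\iota^*}\chi]-\sum_{\iota\ge1}\mathbb E\Big[|\Delta_\iota\bar R_\iota|+|\bar L_{\iota-1}\Delta'_\iota|+|\bar L_{\iota-1}|\kappa_\iota\bar R_\iota^-\Big]. \tag{B.2}$$

**The error terms.** By Lemma B.2(b), the third terms in (B.2) sum to $O(ns^3\Lambda^{-D})=O(1/s)$. We treat the first terms; the second are their mirror images.

Suppose $\iota=(t,j)$ with $j\ge1$. If the slots other than $j$ have excess $a$, slot $j$ may have degree at most $D+1-a$. Its contribution to $\kappa_\iota L_{\iota-1}-L_\iota$ is
$$\sum_{k\le D+1-a}\big(\kappa_\iota K_k^{[t-1]}-K_k^{[t]}\big)=\sum_{k\le D+1-a}K_k^{[t-1]}\,\tau_{D+2-a-k}.$$
For $k\le1$, write $K_k^{[t-1]}$ as a combination of $K_0^{[t-1]}+K_1^{[t-1]}$ and $K_0^\emptyset+K_1^\emptyset=1$. Then $\kappa_\iota L_{\iota-1}-L_\iota$ is a signed sum of $O(s)$ terms $Z\tau_l$, in which the order of $Z$ plus $l$ exceeds $D$. By Lemma B.2(a), these positions contribute $O(ns^3\Lambda^{-D})=O(1/s)$ in total.

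Suppose $\iota=(t,0)$. Then $L_{\iota-1}=L_\iota$ unless $t-1$ is a checkpoint. In that case, the two differ only in their indicators $G=G(\mathcal H)$ and $G'=G(\mathcal H')$, and
$$G-G'=G(1-G')-G'(1-G).$$
Expand $G$ by (B.1), and expand $1-G'$ according to the first two slots that fall in $\mathcal H'$. Treat the other product in the same way. This gives left expressions with two or three rare slots.

After multiplication by $\bar R_\iota$, there are $O(s^m)$ terms with $m$ rare slots, for $2\le m\le4$. By Lemma B.2(a), one checkpoint costs $O(s^2\beta^2)$. All checkpoints together cost at most a constant times
$$\frac nW\,s^2\beta^2\lesssim\frac{nS^2}{s^4d^2}\,\Lambda^{76}\le s^{-\epsilon+76\delta}\le\Lambda^{-1}.$$
Inserting these bounds and Lemma B.2(c) into (B.2) proves the theorem. ∎

### B.2 Proof of Corollary 3.1

The conclusion is immediate when $\|\hat Q\hat Q^\top\|_F>1$. Otherwise, list the rows of $\hat Q\hat Q^\top$ with squared norm at least $s^2/d$. There are at most $d/s^2$ of them. By Theorem 3.1, the list misses $\mathcal C$ with probability at least $1-Cs^{-\delta}$. The rows indexed by $\mathcal C$ then give an error of at least $0.1-\sqrt{s^3/d}$. ∎

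### B.3 Proof of Theorem 3.2

The mean of $\operatorname{sign}(x_{te}x_{tf})$ is $(2/\pi)\arcsin\operatorname{corr}(x_{te},x_{tf})$. It vanishes unless $e,f\in\mathcal C$. It is at least $\theta/(\pi c_1)$ in absolute value if $|\langle q_e,q_f\rangle|\ge\theta$. There are $d^{O(1)}$ tests. By Hoeffding's inequality, with probability at least $1-d^{-2}$, no test of the first kind fires and every test of the second kind does.

Suppose $k\ge2$ edges have pairwise inner products at least $\theta$ in absolute value. A seeding round at level $\theta$ contains two of them with probability at least $c\min\{1,kB/(dn_\theta)\}^2$. Hence two of them are listed, except with probability $d^{-3}$, provided that
$$k^2\theta^6\gtrsim s^{-4}\log^{-2}d. \tag{B.3}$$

The edges with $\|q_e\|^2<\eta/s$ have total squared norm at most $\eta$. Since $r$ is fixed, the other edges split into $O(\log s)$ classes with two properties. Within a class, the squared norms lie in $[2\theta,4\theta)$ for some level $\theta$, and all angles are at most $\pi/3$. Inner products within the class are then at least $\theta$. Classes whose size $k$ satisfies $k\theta\le c/\log s$ have total squared norm at most $\eta$, if $c$ is small.

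Consider any other class. If $k\ge2$, then (B.3) holds because $\theta\gtrsim1/s$. So step 1 lists a member, and step 2 lists the rest. If the class is $\{e\}$, incoherence gives
$$\sum_{f\ne e}\langle q_e,q_f\rangle^2\ge\tfrac{15}{16}\|Q^*q_e\|^2\gtrsim1/\log s .$$
Some $f$ therefore has $|\langle q_e,q_f\rangle|\gtrsim(s\log s)^{-1/2}$. This pair satisfies (B.3), so $e$ is listed. Altogether, the unlisted rows have total squared norm at most $2\eta$.

Step 3 needs $O(s^2\log d)$ subjects and bits, by Bernstein's inequality and rounding. When its estimates are accurate, $Q^*$ is feasible. The off-diagonal part of $E=\hat Q\hat Q^\top-Q^*Q^{*\top}$ then has squared Frobenius norm $O(c_1\eta)$.

Let $M$ and $\hat M$ project onto the column spaces of $Q^*$ and $\hat Q$. Then $E=ME+(I-M)E\hat M$. The rows of both projections have norm at most $1/4$, so the diagonal of $E$ has norm at most $\|E\|_F/2$. Hence $\|E\|_F^2\le C_1\eta$.

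Finally, step 1 uses $O(n_0\log s)$ subjects, and step 2 uses $O(s^3(1+d/B)\log^2d)$. Both are within the stated bound when $B\le d\sqrt s$. ∎

### B.4 Proofs of supporting lemmas

#### B.4.1 Proof of Lemma B.1

Let $E$ be the part not yet assigned to a cell, and suppose $\gamma(E)\ge e^{-2S}$. Choose a largest set $\mathcal H$ for which there are sets $E_e$, with $\gamma(E_e)\le e^{-2b}$, such that
$$\Omega=E\cap\{X_e\in E_e\text{ for all }e\in\mathcal H\}\quad\text{satisfies}\quad\gamma(\Omega)\ge e^{-b|\mathcal H|}\gamma(E).$$
The empty set qualifies. Since $\gamma(\Omega)\le e^{-2b|\mathcal H|}$, we get $b|\mathcal H|\le2S$ and $\gamma(\Omega)\ge e^{-4S}$. A set $I$ violating the claimed inequality could be added to $\mathcal H$, contradicting maximality. Remove $\Omega$ and repeat. ∎

#### B.4.2 Proof of Lemma B.2

We describe the constructions on the left. Primed objects, such as $a'_{ek}$, $\zeta'$, $w'_e$ and $Y'$, are their counterparts on the right. A slot is *ordinary* if it is common on both sides. At most six slots are not ordinary.

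Steps 1–3 condition on more information and reweight the edges. Steps 4 and 5 analyze the expression with each column replaced by its mean features. Step 6 justifies this replacement, Step 7 removes an exceptional event, and Step 8 concludes.

**Step 1: conditioning on the data.** Split each $E^-_{t-1,\pi}$ according to the value of $\Pi_{t_0}$ and the cell of $x_{\le t_0}$. Each part is a product $\Omega\times E$ of a cell and a set of rows $t_0+1,\dots,t-1$.

Let $\Psi$ list the tensors $g_{ie}H_k((X_e)_{[t-1]})$ for all $i$, $e$ and $k\le D+1$. On the subset of $\Omega\times E$ where all entries are at most $s^2$ in absolute value, $\|\Psi\|\le s^{O(1)}\sqrt d$. Rescale $\Psi$ and apply Lemma A.3 to $\gamma$ conditioned on this subset. Remove the resulting event, which we call a *piece*. Repeat until less than $e^{-\sqrt d}\gamma(\Omega\times E)$ is left.

Each piece has measure at least $e^{-2\sqrt d}\gamma(\Omega\times E)$, so there are at most $e^{8S}$ pieces in all. Discard those of measure below $e^{-10S}$.

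Let $\nu$ be the conditional law of $X$ given $\Pi_{t-1}$, the rows $x_t,x_{t'}$, and the left and right pieces. Under $\nu$, the blocks $x_{<t}$ and $x_{>t'}$ are independent, and each is Gaussian conditioned on its piece. Call an outcome *regular* if both blocks lie in retained pieces, all entries are at most $s^2$ in absolute value, and
$$\big|\mathbb E_\nu\operatorname{avg}_ef(X_e)-\mathbb E_\gamma f\big|\le d^{-1/5}\|f\|_{L^2(\gamma)}\quad\text{for every polynomial }f\text{ of degree at most }D_0. \tag{B.4}$$

Truncate the entries at $s^2$ and apply Hoeffding's inequality. Except with probability $e^{-s^3}$, every monomial of degree at most $D_0$ has column average within $d^{-1/4}$ of its Gaussian mean. By Markov's inequality, this event has $\nu$-probability at least $1-1/d$, except with probability $de^{-s^3}$. For large $C_0$, this implies (B.4). Adding the discarded sets, irregular outcomes have probability at most $e^{-s^2}$.

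Hölder's inequality and Lemma A.1(iii) give $\|Z\|_4,\|Z'\|_4\le s^{O(s)}$. Also $\|\tau\|_4\lesssim1$, because $\kappa(z,x)\le2e^{2\sqrt\rho|zx|}$. These bounds pass to conditional expectations. Irregular outcomes therefore contribute negligibly, and we now fix a regular one.

**Step 2: mean features.** Fix a slot and suppress its index. For $k\le D+1$, put
$$a_{ek}=\mathbb E_\nu\big[g_eH_k((X_e)_J)\big],$$
viewed as a tensor on $\mathbb R^t$. Its norm is at most $s^{O(1)}$. "Almost all" will mean all but a negligible fraction. We claim that, for each unit tensor $A$ of order $k-l$,
$$\|a_{ek}\cdot A\|^2\lesssim\Lambda b^l(a_{e0}+\beta)^2\quad\text{for almost all }e, \tag{B.5}$$
$$\operatorname{avg}_e\frac{\|a_{ek}\cdot A\|^2}{a_{e0}+\beta}\lesssim\Lambda^2b^{l-1}\quad\text{if }l\ge1. \tag{B.6}$$
For the heavy slot we claim only (B.5) with $l=0$.

Choose unit tensors $A_e$ of order $l$ with $\|a_{ek}\cdot A\|=\langle a_{ek},A\otimes A_e\rangle$, and restrict $A$ and $A_e$ to $J$. By Cauchy–Schwarz and Lemma A.2,
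$$\|a_{ek}\cdot A\|^2\le a_{e0}\,\mathbb E_\nu\big[g_e\,\mathcal N_A(X_e)\,\mathcal N_{A_e}(X_e)\big]. \tag{B.7}$$
Draw $X\sim\nu$ and a uniform $e$. By (B.4), Lemma A.1(iii) and Markov's inequality for a high moment, two events have negligible probability. One is $\mathcal N_A(X_e)>\Lambda$, and the other is that some squared entry of $X_e$ exceeds $\Lambda$.

For $l\ge1$, the event $\{e\notin\mathcal H^-_{t_0},\ \mathcal N_{A_e}(X_e)>(Cb)^l\}$ also has negligible probability. To see this, fix the rows $t_0+1,\dots,t$, of which there are at most $W+1$. Consider a column whose squared entries in these rows are at most $\Lambda$. By Lemma A.2, the event forces its first $t_0$ entries into a set of measure at most $e^{-2b}$.

By Lemma B.1, under $\gamma(\cdot\mid\Omega)$, at least $d^{2/3}$ such columns outside $\mathcal H^-_{t_0}$ do so with probability at most $(de^{-b})^{d^{2/3}}\le e^{-d^{2/3}}$. Passing to the piece multiplies this by at most $e^{2\sqrt d}$, which proves the assertion. The integrand in (B.7) is at most $s^{O(1)}$, so (B.5) follows.

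For (B.6), let $F=c\sum_e\mathcal N_{A_e}(X_e)^{1/l}\,\mathbf 1\{x_{te}^2\le\Lambda\}$. With $x_t$ fixed, Lemma A.2 and independence of the columns give $\log\mathbb E_\gamma e^F\lesssim d\Lambda$. The piece has measure at least $e^{-10S}$, so Jensen's inequality gives
$$\mathbb E_\nu F\le10S+\log\mathbb E_\gamma e^F\lesssim d\Lambda .$$
Outside the three negligible events, the integrand in (B.7) is at most $\Lambda(Cb)^{l-1}\mathcal N_{A_e}(X_e)^{1/l}$. This proves (B.6).

Finally, for an ordinary slot, unit tensors $A,A'$ and $(k,k')\ne(0,0)$,
$$\big|\operatorname{avg}_e\langle a_{ek},A\rangle\langle a'_{ek'},A'\rangle\big|\lesssim\Lambda\beta. \tag{B.8}$$
Indeed, by independence the average equals $\mathbb E_\nu\operatorname{avg}_eg_eg'_ef(X_e)$, where $f$ is a product of Hermite polynomials in disjoint variables. Thus $\mathbb E_\gamma f=0$, and without the indicators the average is negligible by (B.4). The indicators remove a fraction at most $4\beta$ of the columns, and $|f(X_e)|\le\Lambda$ except with negligible probability. The same argument gives $\|\operatorname{avg}_ea_{e1}\|\lesssim\Lambda\beta$ for every common slot.

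**Step 3: conditioning on part of the factor.** For each common slot, restrict the matrix $\operatorname{avg}_ea_{e1}a_{e1}^\top/(a_{e0}+\beta)$ to the first $t-1$ coordinates. At most two nonzero matrices arise, and they depend only on the left piece. By (B.6), their traces are $O(\Lambda^2)$.

Let $V\subset\mathbb R^t$ be spanned by the $t$-th coordinate vector and their eigenvectors with eigenvalue above $\Lambda^{-10}$. Then $\dim V\lesssim\Lambda^{12}$, and
$$\text{their compressions to }V^\perp\text{ have squared Frobenius norm }O(\Lambda^{-8}). \tag{B.9}$$
Write $z_{\le t}=\zeta+y$, with $\zeta\in V$ and $y\in V^\perp$.

The two sides are independent given $\mathcal F_t$ and $\mathcal F_{t'}$. By Jensen's inequality, it suffices to prove (a) and (b) with $\bar Z$ replaced by $\tilde Z=\mathbb E_\nu\mathbb E_yZ$, and $\bar Z'$ by $\tilde Z'$. The same replacement leaves the expectation in (c) unchanged. Outside the retained pieces we take $\tilde Z=Z$.

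Put $U=\Lambda^{13}$. Until Step 7, we assume
$$\|\zeta\|^2\le U,\qquad\|\zeta'\|^2\le U,\qquad\max_e|x_{te}|\le s^{1/8}. \tag{B.10}$$
In one dimension, $|H_k(x)|/\sqrt{k!}\le(C(1+|x|))^k$. Hence the factor $\tau$ in the lemma is $O(\Lambda^{-l})$.

Let $\alpha_e=\sqrt\rho\langle\zeta,a_{e1}\rangle$, and let $w_e$ be the point of $[\beta,2]$ nearest to $a_{e0}+\alpha_e$. Put $f_{e0}=(a_{e0}+\alpha_e)/w_e$. By (B.5), almost all $e$ satisfy $|\alpha_e|\le(a_{e0}+\beta)/4$. For these $e$,
$$w_e\asymp a_{e0}+\beta,\qquad|w_e-a_{e0}-\alpha_e|\le2\beta,\qquad|f_{e0}|\le1,\qquad f_{e0}=1\ \text{ if }a_{e0}\ge\tfrac12 .$$

For slot $i$, define
$$\bar w_i=\operatorname{avg}_ew_{ie}w'_{ie},\qquad\mu_i(e)=\frac{w_{ie}w'_{ie}}{d\,\bar w_i},\qquad\mu=\bigotimes_i\mu_i .$$
By (B.8), $\bar w_i=1+O(\beta)$ for ordinary slots. For the other slots, $\beta^2\le\bar w_i\lesssim\beta$. In particular $\mu_i(e)\le s^{O(1)}/d$, so a negligible fraction of the edges has negligible $\mu_i$-measure. With $Y=\tilde Z/\prod_iw_{ie_i}$,
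$$\mathbb E_u|\tilde Z\tilde Z'|=\Big(\prod_i\bar w_i\Big)\mathbb E_\mu|YY'|,\qquad\prod_i\bar w_i\lesssim\beta^m. \tag{B.11}$$

**Step 4: kernels of one slot.** Define
$$f_{e1}(y)=\frac{\sqrt\rho\,\langle a_{e1},y\rangle}{w_e},\qquad f_{ek}(y)=\frac{\rho^{k/2}\langle a_{ek},H_k(\zeta+y)\rangle}{k!\,w_e}\quad(k\ge2).$$
Expand these in the Hermite tensors of $V^\perp$, as $f_{ek}=\sum_{l\le k}\langle\phi_{ekl},H_l(y)\rangle$. Up to a constant, $\phi_{ekl}$ is the projection to $V^\perp$ of $\rho^{k/2}a_{ek}\cdot H_{k-l}(\zeta)/w_e$, except that $\phi_{e10}=0$. Here $H_j(\zeta)$ is the Hermite tensor of $V$, and $\|H_j(\zeta)\|^2\lesssim U^j$.

By (B.5), for $k\ge1$ and each tensor $A$ of order $j\le l$,
$$\|\phi_{ekl}\cdot A\|^2\lesssim\Lambda\rho^kU^{k-l}b^{l-j}\|A\|^2\quad\text{for almost all }e. \tag{B.12}$$
In the heavy slot, this holds for $j=l$. All coefficients are at most $s^{O(1)}$, so the exceptional edges contribute negligibly to the averages below.

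Put $\tilde\rho=\rho\Lambda^3$ and $\|f\|_*^2=\sum_l\tilde\rho^{\,l}\|f_l\|_2^2$. For a slot that is not heavy, let $\vartheta_k(e,e')=\|f_{ek}f_{e'k}\|_*$, with $e,e'$ drawn independently from $\mu_i$. We claim that, for $k\ge1$,
$$\vartheta_k^2\lesssim\Lambda^{-8k}\ \text{ for almost all pairs},\qquad\mathbb E\vartheta_k^2\lesssim s^{-2}\Lambda^{-8k}\ \text{ in ordinary slots}. \tag{B.13}$$

By Lemma A.1(i), $\vartheta_k^2$ is at most a constant times a sum of boundedly many terms
$$\tilde\rho^{\,l+l'-2j}\|\phi_{ekl}\otimes_j\phi_{e'kl'}\|^2 .$$
By symmetry, assume $l\ge l'\ge j$. Fixing the $l-j$ free indices of $\phi_{ekl}$ gives $s^{O(1)}$ slices of order $j$. Apply (B.12) to $e'$ with each slice. For almost all $e'$,
$$\|\phi_{ekl}\otimes_j\phi_{e'kl'}\|^2\lesssim\Lambda\rho^kU^{k-l'}b^{l'-j}\|\phi_{ekl}\|^2 .$$
Now bound $\|\phi_{ekl}\|^2$ by (B.12). The term is at most a constant times
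$$\Lambda^2(\rho U)^{2k-l-l'}(\rho\tilde\rho b)^{l+l'-2j}(\rho^2b)^j\le\Lambda^{2-22k},$$
because each base is at most $\Lambda^{-22}$ and the exponents sum to $2k-j\ge k$. This proves the first claim.

In an ordinary slot, $\mu_i(e)\lesssim w_e/d$. If $l\ge1$, averaging $\|\phi_{ekl}\|^2$ by (B.6) gains a factor $\Lambda/b$, and gives $s^{-2}\Lambda^{28-22k}$. If $l=0$, the term is $O(\Lambda^2(\rho U)^{2k})$. Both bounds suffice when $k\ge2$. For $k=1$, (B.9) and (B.6) give
$$\mathbb E\vartheta_1^2\lesssim\mathbb E\langle\phi_{e11},\phi_{e'11}\rangle^2+\tilde\rho^{\,2}\big(\mathbb E\|\phi_{e11}\|^2\big)^2\lesssim\rho^2(\Lambda^{-8}+\tilde\rho^{\,2}\Lambda^4).$$
This proves (B.13).

Let $p\in\{2,2D\}$. Let $(y_1,y_2),\dots,(y_{p-1},y_p)$ be independent pairs of standard Gaussian vectors in $V^\perp$, each with cross-covariance $\tilde\rho I$. For $\mathbf j\in\{0,\dots,D+1\}^p$, define the kernel
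$$\Phi^i_{\mathbf j}=\mathbb E_{e\sim\mu_i}\prod_{a=1}^pf_{ej_a}(y_a).$$
The kernel $\Phi^i_{\mathbf 0}$ is a nonnegative constant that exceeds $1$ at most negligibly. For $\mathbf j\ne\mathbf 0$, we claim
$$\|\Phi^i_{\mathbf j}\|_2\lesssim\begin{cases}s^{-1}\Lambda^{-2|\mathbf j|}&\text{if }i\text{ is ordinary},\\ \Lambda^{-2|\mathbf j|}&\text{if }i\text{ is not heavy}.\end{cases} \tag{B.14}$$

By Lemma A.1(ii) and Cauchy–Schwarz, $\|\Phi^i_{\mathbf j}\|_2^2\le\mathbb E_{e,e'}\prod_a\vartheta_{j_a}$, where $\vartheta_0\le1$ for almost all pairs. The pointwise bound in (B.13) gives the second line. If $\mathbf j$ has at least two nonzero entries, apply Cauchy–Schwarz and the averaged bound to two of them, and the pointwise bound to the rest. This gives the first line.

It remains to treat an ordinary slot with a single nonzero entry $k$. In this case,
$$\|\Phi^i_{\mathbf j}\|_2\lesssim(\rho U)^{k/2}\,\big\|\operatorname{avg}_ew'_ef_{e0}^{p-1}a_{ek}\big\|.$$
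The coefficient $w'_ef_{e0}^{p-1}$ differs from $a'_{e0}+\alpha'_e$ by $O(\beta)$ on average. Testing against a unit tensor, (B.5) and (B.8) show that the last norm is $O(\Lambda\beta)=O(1/s)$. This proves (B.14). The same bounds hold when $y_1,y_2$ are independent, since decreasing $\tilde\rho$ decreases $\|\cdot\|_*$.

**Step 5: the product form.** Let
$$\hat Y=\sum_{N\ge0}\hat Y_N,\qquad\hat Y_N=\sum_{\mathbf k\in\mathcal K,\,|\mathbf k|=N}\mathbb E_y\prod_if_{e_ik_i}(y),$$
where each factor uses the functions of its own slot. Since $\mathcal K$ is closed under switching, $\hat Y$ is $Y$ with each $g_{ie}H_k$ replaced by its $\nu$-mean. We claim
$$\|\hat Y_N\|_{L^2(\mu)}\lesssim\Lambda^{-N}\ \text{ for all }N,\qquad\|\hat Y_N\|_{L^{2D}(\mu)}\lesssim\Lambda^{-N}\ \text{ for }N\le2D. \tag{B.15}$$

We first remove the heavy slot $h$. For a fixed function $F(y)$ and $k\ge1$, (B.12) with $j=l$ gives, for almost all $e$,
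$$|\mathbb E_yf_{ek}F|^2\lesssim\sum_{l\le k}\Lambda\rho^kU^{k-l}\|F_l\|_2^2\le\Lambda^{-2k}\|F\|_*^2 .$$
The final bound also holds for $k=0$. For every $e$, the left side is at most $s^{O(1)}\|F\|_*^2$. Hence $\mathbb E_{e\sim\mu_h}|\mathbb E_yf_{ek}F|^p\lesssim\Lambda^{-pk}\|F\|_*^p$. If there is no heavy slot, we use $|\mathbb E_yF|\le\|F\|_*$ instead.

Fix $k_h$, and let $F^{(N)}(y)$ be the sum of the products over the remaining slots that have total degree $N$. It suffices to show $\mathbb E_\mu\|F^{(N)}\|_*^p\lesssim\Lambda^{-pN}$. By Lemma A.1(ii) and independence of the slots,
$$\mathbb E_\mu\|F^{(N)}\|_*^p=\sum_{\mathbf k^1,\dots,\mathbf k^p}\mathbb E\prod_{i\ne h}\Phi^i_{(k_i^1,\dots,k_i^p)}.$$

Suppose $N\le2D$. Each product has boundedly many nonconstant factors. By Hölder's inequality and Lemma A.1(iii), its expectation is at most $C\prod_i\|\Phi^i\|_2$ in absolute value. By (B.14), the sum is at most
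$$C\Lambda^{-pN}\prod_{i\ne h}\sum_{\mathbf j}\Lambda^{|\mathbf j|}\|\Phi^i_{\mathbf j}\|_2\lesssim\Lambda^{-pN}\Big(1+\frac C{s\Lambda}\Big)^s\lesssim\Lambda^{-pN}. \tag{B.16}$$

For $p=2$ and general $N$, expand $\mathbb E_\mu\|\sum_N\omega^NF^{(N)}\|_*^2$ in the same way, for complex $\omega$ with $|\omega|=\Lambda$. Call a slot *special* in a term if it is not ordinary, or if it has degree at least two in one of the two patterns. There are at most $2D+6$ special slots. Fix these slots and their degrees. In each other slot, summing over the degrees gives
$$\Phi^i=\sum_{j,j'\in\{0,1\}}\omega^j\bar\omega^{j'}\Phi^i_{(j,j')}.$$
This polynomial has degree at most two, and $\|\Phi^i-\Phi^i_{\mathbf 0}\|_2\lesssim1/(s\Lambda)$. By Lemma A.1(iii),
$$\mathbb E|\Phi^i|^{2s}\le2\,\mathbb E\exp\big(2s|\Phi^i-\Phi^i_{\mathbf 0}|\big)\le4. \tag{B.17}$$
By Hölder's inequality, the product over the non-special slots has $L^2$ norm at most $2$. The special slots are bounded and summed as in (B.16). Thus $\mathbb E_\mu\|\sum_N\omega^NF^{(N)}\|_*^2\lesssim1$. Parseval's identity on the circle $|\omega|=\Lambda$ completes the proof of (B.15).

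**Step 6: $\|Y-\hat Y\|_{L^2(\mu)}$ is negligible.** Keep the weights fixed. Let $Y^X$ be $\hat Y$ with the means $a_{ek}$ replaced by the actual tensors $g_eH_k((X_e)_J)$. Then $Y=\mathbb E_\nu Y^X$. For independent $X,\tilde X\sim\nu$,
$$\|Y-\hat Y\|_{L^2(\mu)}^2=\mathbb E_{X,\tilde X}\,\mathbb E_\mu\big[Y^XY^{\tilde X}-2Y^X\hat Y+\hat Y^2\big].$$
Expand each of the three $\mu$-expectations into kernels as in Step 5. Now $\omega=1$, the vectors $y_1,y_2$ are independent, and the heavy slot is counted as special. Each expansion has $s^{O(1)}$ products.

For the first expectation, every coefficient of every kernel is a bilinear form $d^{-1}\langle\Psi(X),T\Psi(\tilde X)\rangle$, where $T$ has operator norm $s^{O(1)}$. For the other two, one or both arguments are replaced by $\mathbb E_\nu\Psi$. Apply Lemma A.3 to one argument at a time. Except with probability $s^{O(1)}e^{-d^{1/5}}$, the three versions of all coefficients agree to within $s^{O(1)}d^{-1/10}$.

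On this event, corresponding kernels differ negligibly in $L^{2s}$, by Lemma A.1(iii). By (B.17), the non-special kernels have $L^{2s}$ norm at most $1+O(1/s)$. The boundedly many special kernels have norm $s^{O(1)}$. Exchanging the kernels one at a time and applying Hölder's inequality shows that the three expectations differ negligibly. On the exceptional event, they are at most $s^{O(s)}$, which also contributes negligibly.

**Step 7: failure of (B.10).** The event that the outcome is regular and (B.10) fails has probability at most $e^{-cU}$. For fixed $z$, put $\Gamma(z)=\mathbb E_u(\mathbb E_\nu Z)^2$. We claim
$$\mathbb E_z\Gamma(z)^2\le e^{C\Lambda^2}. \tag{B.18}$$

Fix the positions and values of the degrees that are at least two. There are $s^{O(1)}$ choices, so it suffices to treat one. Then $\Gamma(z)=\mathbb E_{X,\tilde X}\prod_i\Xi_i(z)$, where $\Xi_i$ is the average over $e$ of the product of the factors of slot $i$ at $X$ and at $\tilde X$. All but boundedly many slots are common and have the factor $g_e(K_0+K_1)$. The remaining $\Xi_i$ have all fixed moments at most $s^{O(1)}$.

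As in Step 6, we may discard pairs $(X,\tilde X)$ of probability $s^{O(1)}e^{-d^{1/5}}$. For the common slots just described, we then have, with $\eta_0$ negligible,
$$|\Xi_i(z)|\le\operatorname{avg}_e\big(a_{e0}+\sqrt\rho\langle a_{e1},z\rangle\big)^2+\eta_0(1+\|z\|^2)\le1+\rho+\eta_0+z^\top Mz .$$
Here $M=\rho\operatorname{avg}_ea_{e1}a_{e1}^\top+\bar a\bar a^\top+\eta_0I$ and $\bar a=\operatorname{avg}_ea_{e0}a_{e1}$. Step 2 gives $\|\bar a\|\lesssim\Lambda\beta$.

By Jensen's inequality and (B.4), $\operatorname{avg}_ea_{e1}a_{e1}^\top$ has operator norm at most $1+o(1)$. By (B.6), its trace is $O(\Lambda^2)$. So $4sM$ has operator norm at most $0.45$ and trace $O(\Lambda^2)$. It follows that
$$\mathbb E_z|\Xi_i|^{4s}\lesssim\det(I-8sM)^{-1/2}\le e^{C\Lambda^2},$$
and Hölder's inequality gives (B.18).

Let $\tau^*$ be the maximum of $|\tau|$ over $e_j\in[d]$. Then $\|\tau^*\|_4\lesssim d^{1/4}\le e^\Lambda$. By Cauchy–Schwarz in $u$, the quantity $\mathbb E_u|\tilde Z\tilde Z'\tau|$ is at most the conditional mean of $\tau^*\sqrt{\Gamma\Gamma'}$ given $\zeta,\zeta'$. By Hölder's inequality, the failure of (B.10) contributes at most $e^{-cU+C\Lambda^2}$. This is negligible.

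**Step 8: conclusion.** By Steps 5 and 6, $\|Y\|_{L^2(\mu)}\|Y'\|_{L^2(\mu)}\lesssim\Lambda^{-N}$, where $N$ is the sum of the two orders. Together with (B.11) and the bound on $\tau$, this proves (a).

For (b), the indicators of a basic expression are determined by the cell, so $a'_{e0}\in\{0,1\}$. If $a'_{e_i0}=0$ in some slot, every $\hat Y'_N$ vanishes. Otherwise $\hat Y'_0=1$, except on a set of negligible $\mu$-measure. That set contributes negligibly, by Hölder's inequality and (B.15).

Put $E=\sum_{N=1}^{2D}\hat Y'_N$. Since $(1+E)^-\le|E|^D$, Steps 5 and 6 give, up to a negligible term,
$$\|(Y')^-\|_{L^2(\mu)}\le\|E\|_{L^{2D}(\mu)}^D+\sum_{N>2D}\|\hat Y'_N\|_{L^2(\mu)}\lesssim\Lambda^{-D}.$$
The change of measure in (B.11) and Cauchy–Schwarz prove (b).

For (c), take $Z'=1$. By (a), the $s$ basic expressions with a heavy slot contribute $O(s\beta)$. For the remaining one, $\prod_i\bar w_i=1+O(s\beta)$ and $\|Y-\hat Y_0\|_{L^2(\mu)}\lesssim\Lambda^{-1}$.

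Apart from a negligible set, $\hat Y_0$ is the indicator that $u$ avoids $\mathcal H^-_{t_0}$. The set $\hat{\mathcal C}$ is determined by the conditioning, and $\mu_i(e)\lesssim1/d$. Therefore
$$\mathbb E_\mu[\chi\hat Y_0]\ge1-C\Big(s\beta+\frac{s\ell}d+\frac{s^2}d\Big),$$
which proves (c). ∎

## C Proofs for Sections 4 and 5

### C.1 Proof of Corollary 4.1

By symmetry, $\mathbb P(y_0=1)=1/2$. We may therefore assume $\hat Q\ne0$, and normalize it to a unit vector. List the at most $d/s^2$ edges with $\hat q_e^2\ge s^2/d$. By Theorem 3.1, this list misses $\mathcal C$ with probability at least $1-Cs^{-\delta}$. In that case, $\langle\hat Q,Q^*\rangle^2\le s^3/(10d)$.

The variance of $\hat Q^\top x_0$ is at least $1-\rho$, so its correlation with $z_0$ is $O(\sqrt{s^3/d})$. By Pinsker's inequality, the pair $(\hat Q^\top x_0,y_0)$ is within total variation $O(\sqrt{s^3/d})$ of an independent pair. For an independent pair, every classifier has error $1/2$. ∎

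### C.2 Proof of Proposition 5.1

Estimate each variance $\|q_e\|^2+\sigma_e^2$ to accuracy $\eta/(5s)$. By Bernstein's inequality, $O(s^2\log d)$ subjects and $O(\log d)$ bits per edge suffice. Process $cB/\log d$ edges at a time. If the noise variances are equal but unknown, estimate their common value by the median estimate over the first $2s+1$ edges.

List the edges whose estimated variance exceeds the known or estimated noise variance by more than $\eta/(2s)$. With probability at least $1-d^{-2}$, the list is contained in $\mathcal C$ and contains every edge with $\|q_e\|^2\ge\eta/s$. Finish with step 3 of Algorithm 1, as analyzed in Section B.3. ∎
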